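\documentclass[leqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{Cost blow-up and flux renormalization at the Hilbert--Schmidt
threshold for a controlled SPDE with dynamical boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum principle for the boundary control of a Leray--Lions equation
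with dynamical boundary conditions is known for Hilbert--Schmidt noise. We
show that this condition on the interior noise cannot in general be relaxed.
For a class of asymmetric fluxes and all spatially homogeneous noises, the
optimal quadratic cost grows like the square of the Hilbert--Schmidt norm. We
then take an arbitrary Lipschitz, strongly monotone flux, in any dimension,
and homogeneous isotropic noises whose Hilbert--Schmidt norms converge while
their spectra spread over more and more dyadic scales. These noises vanish in
every Schatten class of order $p>2$, yet the states and costs converge to
those of a problem with a renormalized flux. This flux is given by a
nonlinear parabolic flow, which is logarithmic diffusion for smooth fluxes in
dimension one. Finally, we construct an odd flux and a noise lying in all
these Schatten classes for which the spectrally truncated solutions do not
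converge.\newline
\textbf{Keywords:} stochastic control, dynamical boundary conditions,
monotone operator, renormalization, homogenization\newline

\textit{MSC 2020}: 93E20, 60H15, 35B27
\end{abstract}

\section{Introduction}

Take a smooth bounded domain $\cO\subseteq\R^n$, $n\ge1$, with boundary
$\Gamma$ and outer normal $\nu$, a horizon $T>0$, and a flux $\ba(x,\zeta)$
which is Lipschitz and strongly monotone in $\zeta$. This paper is concerned
with the boundary control system
\begin{equation}
\left\{
\begin{array}{ll}
dy=\dv\ba(x,\nabla y)\,dt+b\,dw+d\eta & \text{in }(0,T)\times\cO;\medskip\\
dy=\left[-\ba(\xi,\nabla y)\cdot\nu-\gamma(\xi,y,u)\right]dt
+\tilde b\,d\tilde w & \text{on }(0,T)\times\Gamma;\medskip\\
y(0)=y_0 & \text{in }\bar{\cO},
\end{array}
\right. \label{state0}
\end{equation}
and with the minimization of
\begin{equation}
J(u):=\E\left[\int_0^T L(\bY(t),u(t))\,dt+\Psi(\bY(T))\right]. \label{cost}
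\end{equation}
Here $\bY$ is the pair formed by $y$ and its trace, $w$ and $\tilde w$ are
cylindrical Wiener processes, and $b$, $\tilde b$ are Hilbert--Schmidt
operators.

For $\eta=0$ this is the problem for which Bonaccorsi and Z\u{a}linescu
\cite{BZ} proved a maximum principle. We ask whether their Hilbert--Schmidt
condition on the interior noise can be weakened, and the term $\eta$ serves
as the test. It is a spatially homogeneous Wiener process with spectral
measure $\mu$. Its squared Hilbert--Schmidt norm is $|\cO|\,|\mu|$, where
$|\mu|$ is the total mass, so \eqref{state0} stays in the setting of
\cite{BZ} as long as $|\mu|<\infty$.

For the Laplacian on an interval, control through a dynamical boundary
condition has been treated with space-time white noise by Bonaccorsi,
Confortola and Mastrogiacomo \cite{BCM}. For nonlinear principal parts, the
optimality conditions known to us, including the recent ones of Ciotir,
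Forcadel, Visconti and Zidani \cite{CFVZ}, require Hilbert--Schmidt noise.
The regularity theory of Otto and Weber \cite{OW} for $\dv\ba(\nabla y)$
concerns smoother noise still. It\^o's formula shows that the energy of the
solution diverges with the Hilbert--Schmidt norm. This does not settle the
question, because the cost does not involve $\nabla y$, and in the linear
case it does have a limit for rougher noise.

We prove three results. The first is a lower bound. Assume that the flux
satisfies the asymmetry condition (R) of section 3, which allows smooth
fluxes with $D\ba$ arbitrarily close to the identity. Then, for every finite
$\mu$ and every control,
\[
\E\int_0^T\big(\|\bY\|^2+\|u\|^2\big)\,dt\ \ge\ c\,|\mu|-1,
\]
with $L^2$ norms on the left (Theorem \ref{Th:lower}). This has the same
order as the upper bound given by the energy estimate.

The second and main result describes the threshold itself, for every
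Lipschitz, strongly monotone flux. Let $\mu_N$ be isotropic, with
$|\mu_N|\to\tau$, and let the mass of the unit ball and the largest mass of a
dyadic shell tend to zero. These noises vanish in all Schatten classes of
order $p>2$. Nevertheless the states and costs converge, uniformly on bounded
sets of controls, to those of the problem with $\eta=0$ and a \emph{new flux}
$\ba_\tau$ (Theorem \ref{Th:main}). The maps $\ba\mapsto\ba_\tau$ form a
semigroup which does not depend on the sequence $\mu_N$. On $C^2$ fluxes its
generator is the right-hand side of
\begin{equation}
\partial_\tau\ba_\tau=\frac14\int_{\Sp}
\frac{D_\zeta^2\ba_\tau[\theta,\theta]}{\theta\cdot D_\zeta\ba_\tau\,\theta}
\,d\theta, \label{flow}
\end{equation}
where $d\theta$ is the uniform probability on the unit sphere $\Sp$. For
$n=1$ and smooth $\ba$ with bounded derivatives, the conductivity
$v=\partial_\zeta\ba_\tau$ solves the logarithmic diffusion equation
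$\partial_\tau v=\frac14\partial_\zeta^2\log v$.

The third result shows that symmetry of the flux does not remove the
obstruction. For a smooth odd flux and a suitable noise lying in all Schatten
classes of order $p>2$, the spectrally truncated solutions oscillate between
neighborhoods of the solutions of two different linear equations (Theorem
\ref{Th:osc}). The boundary noise remains Hilbert--Schmidt throughout.

That small-scale noise can alter a nonlinearity is known in other models, for
instance from Funaki and Spohn \cite{FS} for reversible lattice interfaces
and from Hairer, Ryser and Weber \cite{HRW} for the Allen--Cahn equation.
Divergent boundary terms occur in Gerencs\'er and Hairer \cite{GH}. The work
closest to our main result is that of Dunlap and Gu \cite{DG} on the planar
heat equation with logarithmically attenuated multiplicative noise. We take
from it the idea of a forward-backward equation whose time is the logarithm
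of the scale. There the nonlinearity is in the noise coefficient; here it is
in the principal part, and need not be a gradient. Equation \eqref{flow} is
also reminiscent of the Wegner--Houghton equation \cite{WH} and of the
differential scheme for composites \cite{Av}. We use monotonicity to solve
the forward-backward equation, in the spirit of Hu and Peng \cite{HP}, and we
pass to the limit by the oscillating test functions of Murat and Tartar
\cite{MT} (see \cite{Sv} for monotone parabolic operators). The new
ingredients are the cell equation \eqref{cell}, which defines the flow
without any regularity theory for the system \eqref{flow}, and the correctors
built from it.

The plan is the following. Section 2 fixes the hypotheses and describes the
noise. Section 3 contains the lower bound. In section 4 we solve the cell
equation, construct the correctors and prove the convergence theorem. Section
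5 applies it to truncations of a fixed noise of infinite trace.

\section{Preliminaries}

As in \cite{BZ}, we work with $H:=L^2(\cO)\times L^2(\Gamma)$ and with the
space $V$ of pairs $\bv=(v,\bar v)$, where $v\in H^1(\cO)$ has trace
$\bar v$. We put
$\|\bv\|_V^2:=\|\nabla v\|^2_{L^2(\cO)}+\|\bar v\|^2_{L^2(\Gamma)}$. Then
$V\subseteq H\subseteq V^*$ is a Gelfand triple with compact embeddings. We
write $Q:=(0,T)\times\cO$, and $\|\cdot\|_p$ for the norm of
$L^p(\Omega\times Q)$.

Let $U\subseteq\R^d$ be nonempty, closed and convex, and let $\by_0\in H$.
Our standing hypotheses involve constants $0<\delta\le c_0$ and functions
$\rho\in L^2(\cO)$, $\tilde\rho\in L^2(\Gamma)$:

\begin{description}
\item[(A)] $\ba:\cO\times\R^n\to\R^n$ is measurable in $x$ and
$c_0$-Lipschitz in $\zeta$, $|\ba(x,0)|\le\rho(x)$, and
\[
(\ba(x,\zeta)-\ba(x,\zeta'))\cdot(\zeta-\zeta')\ge\delta|\zeta-\zeta'|^2;
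\]

\item[(B)] $B:=\mathrm{diag}(b,\tilde b)$ is Hilbert--Schmidt on $H$, and
$W:=(w,\tilde w)$ is a cylindrical Wiener process on $H$;

\item[(C)] $\gamma:\Gamma\times\R\times U\to\R$ is measurable in $\xi$ and
continuous in $(\bar y,u)$, $|\gamma(\xi,0,u)|\le\tilde\rho(\xi)+c_0|u|$, and
the difference quotients of $\gamma$ in $\bar y$ lie in $[\delta,c_0]$;

\item[(L)] $L:H\times L^2(\Gamma;U)\to\R$ is continuous,
$|L(0,u)|\le c_0(1+\|u\|^2)$,
\[
|L(\by,u)-L(\by',u)|\le c_0(1+\|\by\|_H+\|\by'\|_H+\|u\|)\,\|\by-\by'\|_H,
\]
and $\Psi:H\to\R$ satisfies the last inequality without $u$.
\end{description}

\noindent They follow from the hypotheses of \cite{BZ}, where
differentiability is assumed in addition.

For a finite measure $\mu$ on $\R^n$ define
$b_\mu:L^2(\mu;\R^2)\to L^2(\cO)$ by
\[
b_\mu f(x):=\int\big[f_1(k)\cos(k\cdot x)+f_2(k)\sin(k\cdot x)\big]\mu(dk).
\]
Its Hilbert--Schmidt and operator norms satisfy
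\begin{equation}
\|b_\mu\|_{S_2}^2=|\cO|\,|\mu|,\qquad
\|b_\mu\|^2\le C\sup_{k'}\mu(|k-k'|\le1). \label{norms}
\end{equation}
For the second relation, extend $g\in L^2(\cO)$ by zero and take
$\chi\in C_c^\infty(\R^n)$ equal to $1$ on $\cO$. Then
$\|b_\mu^*g\|^2=\int|\hat g|^2d\mu$ and
$|\hat g|^2\le C|\hat\chi|*|\hat g|^2$, and $\hat\chi$ decays rapidly. For
$p>2$ the Schatten norms obey
$\|b_\mu\|_{S_p}^p\le\|b_\mu\|^{p-2}\|b_\mu\|_{S_2}^2$.

Fix a sequence of independent Brownian motions, independent of $W$. Through
any orthonormal basis of $L^2(\mu;\R^2)$ it defines a cylindrical Wiener
process $(W^1,W^2)$ on that space, and we set $\eta:=b_\mu(W^1,W^2)$. The
filtration is generated by $W$ and this sequence, and does not depend on
$\mu$. After relabeling the Brownian motions, $bw+\eta$ is an interior noise
of the kind allowed in \cite{BZ}.

The set $\cU$ of controls consists of the progressively measurable $U$-valued
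elements of $L^2(\Omega\times(0,T)\times\Gamma;\R^d)$, with norm
$\|u\|_{\cU}$. Equation \eqref{state0} means that, for all $\bv\in V$,
\begin{multline}
\langle\bY(t),\bv\rangle_H=\langle\by_0+BW(t)+(\eta(t),0),\bv\rangle_H\\
-\int_0^t\Big[\int_\cO\ba(x,\nabla Y)\cdot\nabla v\,dx
+\int_\Gamma\gamma(\xi,\bar Y,u)\bar v\,d\xi\Big]dt'. \label{state}
\end{multline}
By \cite[Theorem 4.2.4]{PR} it has a unique adapted solution
$\bY=(Y,\bar Y)\in L^2(\Omega\times(0,T);V)$ with continuous paths in $H$. We
denote it by $\bY^u[\ba,\mu]$, and its cost by $J[\ba,\mu](u)$.

It\^o's formula for the squared norm \cite[Theorem 4.2.5]{PR} gives, with $C$
independent of $u$ and $\mu$,
\begin{equation}
\sup_{t\le T}\E\|\bY(t)\|_H^2+\E\int_0^T\|\bY\|_V^2\,dt
\le C(1+\|u\|_\cU^2+|\mu|). \label{energy}
\end{equation}
Let $\bY'$ be a second solution, with flux $\ba'$, control $u'$, any initial
value, and a noise which differs from that of $\bY$ by a Wiener process whose
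covariance has trace $\Theta$. The same formula gives, for $\bD:=\bY-\bY'$
and $t_1\le t_2$,
\begin{multline}
\E\|\bD(t_2)\|_H^2\le\E\|\bD(t_1)\|_H^2+\Theta(t_2-t_1)
+\frac1\delta\,\E\int_{t_1}^{t_2}\|(\ba-\ba')(\cdot,\nabla Y')\|^2_{L^2(\cO)}dt\\
+\frac1\delta\,\E\int_{t_1}^{t_2}
\|\gamma(\cdot,\bar Y',u)-\gamma(\cdot,\bar Y',u')\|^2_{L^2(\Gamma)}dt.
\label{stab}
\end{multline}

We need three Gaussian processes. Let $\bZ_\mu$ and $\bZ$ solve \eqref{state}
with $\ba=\zeta$, $\gamma=\bar y$, $\by_0=0$, the first with the noise $\eta$
alone and the second with $BW$ alone. Take an orthonormal basis
$(e_i,\bar e_i)$ of $H$ which is orthogonal in $V$, with squared $V$-norms
$\lambda_i\uparrow\infty$. The coordinates of $\bZ_\mu$ are
Ornstein--Uhlenbeck processes, so
\begin{equation}
\E\|\bZ_\mu(t)\|_H^2\le\sum_i\frac{\|b_\mu^*e_i\|^2}{2\lambda_i},
\qquad\text{where }\sum_i\|b_\mu^*e_i\|^2=|\cO|\,|\mu|. \label{Zmu}
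\end{equation}
Next, for every $x$, both
\[
W^c_x:=\cos(k\cdot x)W^1+\sin(k\cdot x)W^2,\qquad
W^s_x:=-\sin(k\cdot x)W^1+\cos(k\cdot x)W^2
\]
are cylindrical Wiener processes on $L^2(\mu)$. The field
\[
z_\mu(t,x):=\int_0^t\!\!\int e^{-|k|^2(t-t')}\,W_x^c(dt',dk)
\]
is a weak solution of $dz=\Delta z\,dt+d\eta$. Its gradient is obtained by
replacing $W^c_x$ with $kW_x^s$, and
\begin{equation}
\E z_\mu(t,x)^2\le\int\min(T,|k|^{-2})\,\mu(dk),\qquad
\E|\nabla z_\mu(t,x)|^2\le\tfrac12|\mu|. \label{zmu}
\end{equation}

\section{A lower bound for the optimal cost}

In this section the cost is
\begin{equation}
J(u)=\E\int_0^T\big(\|\bY(t)\|_H^2+\|u(t)\|^2_{L^2(\Gamma)}\big)\,dt,
\label{quad}
\end{equation}
and the flux conducts better in one direction than in the opposite one:

\begin{description}
\item[(R)] there are $e,e'\in\R^n$ and $\kappa>0$ such that, for all $x$ and
$\zeta$,
\[
\ba(x,\zeta)\cdot e\ge\zeta\cdot e'+\kappa|\zeta|-\rho(x).
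\]
\end{description}

\noindent Conditions (A), (C) and (R) hold for the model data
\begin{equation}
\ba(\zeta)=\zeta+\kappa\big(\sqrt{1+|\zeta|^2}-1\big)e,\qquad
\gamma=\bar y+u,\qquad |e|=1,\quad 0<\kappa<1. \label{model}
\end{equation}

\begin{theorem}
\label{Th:lower}Assume (R), and let the cost be \eqref{quad}. There are
$c,C>0$ such that, for every finite measure $\mu$,
\[
c\,|\mu|-1\le\inf_{u\in\cU}J[\ba,\mu](u)\le C(1+|\mu|).
\]
\end{theorem}

\noindent\textit{Remark.} No condition on singular values weaker than square
summability can replace (B). Indeed, let $s_j\downarrow0$ with
$\sum s_j^2=\infty$, and take $\mu=\sum s_j^2\delta_{k_j}$ with the points
$k_j$ at mutual distance at least $3$. By \eqref{norms}, $b_\mu$ is a bounded
operator composed with a diagonal one having entries
$s_1,s_1,s_2,s_2,\dots$ The optimal costs of its finite-rank truncations
tend to infinity.

\begin{proof}
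The upper bound follows from \eqref{energy} with a constant control. For the
lower bound, fix $u$ and put $m:=|\mu|$, $K:=1+J(u)^{1/2}$. Since
$J(u)\ge K^2/2-1$, it suffices to show that $K\ge c\sqrt m$. We may suppose
$K\le\sqrt m$, and then \eqref{energy} gives $\|\nabla Y\|_2\le C\sqrt m$.

Take $v(x)=x\cdot e$ in \eqref{state}, take expectations and integrate over
$t\in(0,T)$. By (C),
\[
\E\int_0^T(T-t)\int_\cO\ba(x,\nabla Y)\cdot e\,dx\,dt\le CK.
\]
We also have $\int_\cO\nabla Y\cdot e'\,dx=\int_\Gamma\bar Y\,e'\cdot\nu\,d\xi$.
Hence (R) yields $\|\nabla Y\|_{L^1(\Omega\times Q')}\le CK$, where
$Q':=(0,T/2)\times\cO$. Interpolating between $L^1$ and $L^2$,
\begin{equation}
\|\nabla Y\|_{L^{4/3}(\Omega\times Q')}\le CK^{1/2}m^{1/4}. \label{interp}
\end{equation}

Now fix $\chi\in C_c^\infty(Q')$ with $\int\chi=1$, and write $z=z_\mu$. We
apply It\^o's formula to $\langle\bY,(\chi z,0)\rangle_H$, which vanishes at
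times $0$ and $T$. Since $\eta$ is independent of $W$ and
$\E\eta(t,x)^2=mt$, the covariation term equals $m\int\chi=m$. Thus
\[
m=\E\int_{Q'}\big[\ba(x,\nabla Y)\cdot\nabla(\chi z)
+\nabla z\cdot\nabla(\chi Y)-Yz\,\partial_t\chi\big]\,dx\,dt.
\]
As $z$ is Gaussian, \eqref{zmu} gives $\|z\|_4+\|\nabla z\|_4\le C\sqrt m$.
By H\"older's inequality and \eqref{interp},
\[
m\le C\sqrt m\,\big(K+K^{1/2}m^{1/4}\big)\le 2Cm^{3/4}K^{1/2},
\]
which proves the claim.
\end{proof}

\noindent\textbf{Example.} Let $n=1$ and let $\mu$ be Lebesgue measure on
$[-N,N]$, so that $\eta$ approximates space-time white noise. For the data
\eqref{model} with $\kappa=0$, the optimal cost is bounded in $N$. This
follows from \eqref{norms} and \eqref{Zmu}, because
$\sum\lambda_i^{-1}<\infty$ in dimension one. For each $\kappa\in(0,1)$ the
optimal cost is of order $N$.

\section{Renormalization of the flux}

We now keep the Hilbert--Schmidt norm bounded and spread the noise over many
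scales. A measure is \emph{isotropic} if it is invariant under all orthogonal
maps. We consider sequences such that:

\begin{description}
\item[(N)] the measures $\mu_N$ are isotropic, $|\mu_N|\to\tau\in(0,\infty)$,
and
\[
\varepsilon_N:=\mu_N(|k|\le1)+\sup_{R\ge1}\mu_N(R<|k|\le2R)\to0.
\]
\end{description}

\noindent For example, $\mu_N$ may have mass $\tau$ and density proportional
to $|k|^{-n}$ on $\{1<|k|\le N\}$, or on $\{N<|k|\le N^2\}$. We write
$\eta_N$, $\bZ_N$, $z_N$ for the processes attached to $\mu_N$. Any ball of
radius one has mass at most $3\varepsilon_N$. So \eqref{norms}, \eqref{Zmu}
and \eqref{zmu} give
\begin{equation}
\|b_{\mu_N}\|_{S_p}\to0\ \ (p>2),\qquad
\sup_{t\le T}\E\|\bZ_N(t)\|_H^2\to0,\qquad\|z_N\|_2\to0. \label{vanish}
\end{equation}

\subsection{The cell equation}

Let $\mathfrak h:=L^2(\Sp\times(0,\infty),d\theta\,dr)$. On an auxiliary
probability space $\Omega'$, let $(\sW_s)_{s\ge0}$ be a cylindrical Wiener
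process on $\mathfrak h$, with augmented natural filtration
$(\mathcal G_s)$. For a mode of frequency $k$, the variable $s$ will stand
for the spectral mass below $|k|$, $\theta$ for $k/|k|$, and $r$ for elapsed
time multiplied by $|k|^2$.

Let $\mathcal K$ be the space of predictable elements of
$L^2(\Omega'\times(0,\tau);L^2(\Sp))$. Then
$\mathcal P:=L^2(0,\infty;\mathcal K)$ is the space of square integrable
predictable $\mathfrak h$-valued processes. Since $|\theta|=1$, the It\^o
integral
\[
I\psi:=\int_0^\tau\langle\theta\psi_s,d\sW_s\rangle
\]
is an isometry from $\mathcal P$ into $L^2(\Omega',\mathcal G_\tau;\R^n)$.
Every $F$ in the latter space has a martingale representation
\begin{equation}
F=\E F+\int_0^\tau\langle G_s,d\sW_s\rangle,\quad G\in\mathcal P^n,
\qquad\text{and then}\quad I^*F=\theta\cdot G. \label{repr}
\end{equation}
For given $x$ and $\zeta$, the \emph{cell equation} is
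\begin{equation}
\partial_r\psi+I^*\ba(x,\zeta+I\psi)=0,\qquad\psi|_{r=0}=1,\qquad
\psi\in H^1(0,\infty;\mathcal K). \label{cell}
\end{equation}
We set $X=X^\zeta:=\zeta+I\psi$ and $F:=\ba(x,X)$, and define the
\emph{renormalized flux} by
\[
\ba_\tau(x,\zeta):=\E\,\ba(x,X^\zeta).
\]
As $\E X^\zeta=\zeta$, a flux which is affine in $\zeta$ is left unchanged.

\begin{proposition}
\label{P:cell}Equation \eqref{cell} has a unique solution. The flux
$\ba_\tau$ satisfies (A), with monotonicity constant $\delta$ and Lipschitz
constant $c_0^2/\delta$, and
\begin{equation}
|\ba_\tau-\ba|\le c_0\sqrt{\tau/(2\delta)}. \label{close}
\end{equation}
If $\ba$ is of class $C^1$ in $\zeta$, then so is $\ba_\tau$.
\end{proposition}

\begin{proof}
We drop $x$ from the notation; unmarked norms are those of $\mathcal P$ or
$L^2(\Omega')$. The map $\mathcal N\psi:=I^*\ba(\zeta+I\psi)$ is
$c_0$-Lipschitz and $\delta$-strongly monotone on $\mathcal P$. Hence, for
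$\lambda:=c_0^2/\delta$, the map $\lambda\,\mathrm{Id}-\mathcal N$ has
Lipschitz constant at most $\lambda(1-\delta^2/c_0^2)^{1/2}$. Equation
\eqref{cell} is equivalent to
\[
\psi(r)=e^{-\lambda r}
+\int_0^re^{-\lambda(r-r')}(\lambda\psi-\mathcal N\psi)(r')\,dr',
\]
and by Young's inequality the right-hand side is a contraction of
$\mathcal P$. This gives existence and uniqueness. The Picard iterates, and
therefore $\psi$, depend measurably on $x$.

For $\varphi\in H^1(0,\infty;\mathcal K)$ we have
$\langle\partial_r\varphi,\varphi\rangle_{\mathcal P}
=-\frac12\|\varphi(0)\|^2_{\mathcal K}$. Taking $\varphi=\psi$, we get
\begin{equation}
\E\big[(F-\ba(\zeta))\cdot(X-\zeta)\big]=\tau/2. \label{diss}
\end{equation}
Thus $\|\psi\|^2\le\tau/(2\delta)$, which gives \eqref{close}. Also
$\|\partial_r\psi\|\le\|G\|\le c_0\|\psi\|$, with $G$ as in \eqref{repr}.

Let $\psi',X',F'$ correspond to a point $\zeta'$ and a flux $\ba'$. Taking
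$\varphi=\psi-\psi'$, we get
\begin{equation}
\E\big[(F-F')\cdot(X-X')\big]=(\E F-\E F')\cdot(\zeta-\zeta'). \label{orth}
\end{equation}
For $\ba'=\ba$ the left-hand side is at least
$\delta\|X-X'\|^2\ge\delta|\zeta-\zeta'|^2$, and the right-hand side is at
most $c_0\|X-X'\|\,|\zeta-\zeta'|$. This proves the strong monotonicity of
$\ba_\tau$, the estimate
\begin{equation}
\|X^\zeta-X^{\zeta'}\|\le(c_0/\delta)|\zeta-\zeta'|, \label{LipX}
\end{equation}
and hence the Lipschitz bound. For $\zeta'=\zeta$, \eqref{orth} gives
\begin{equation}
\delta\|X-X'\|\le\|\ba(X')-\ba'(X')\|. \label{compare}
\end{equation}

It remains to prove differentiability. Let $M$ be a
$\mathcal G_\tau$-measurable matrix with $|M|\le c_0$ and with symmetric part
at least $\delta\,\mathrm{Id}$. For $p\in\R^n$, the same contraction argument
gives a unique $\varphi\in H^1_0(0,\infty;\mathcal K)$ such that
$\partial_r\varphi+I^*M(p+I\varphi)=0$. Define a matrix $\mathcal T(M)$ by
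$\mathcal T(M)p:=\E[M(p+I\varphi)]$. If $\varphi'$ corresponds to another
such matrix $M'$, testing with $\varphi'-\varphi$ gives
$\delta\|\varphi'-\varphi\|\le\|(M'-M)(p+I\varphi)\|$. Therefore
\begin{equation}
|\mathcal T(M')p-\mathcal T(M)p|\le(1+c_0/\delta)\|(M'-M)(p+I\varphi)\|,
\label{Tcont}
\end{equation}
and $\mathcal T$ is continuous for convergence in probability. If
$\ba\in C^1$, subtracting two cell equations shows that
\begin{equation}
\begin{gathered}
\ba_\tau(\zeta)-\ba_\tau(\zeta')=\mathcal T(M_{\zeta,\zeta'})(\zeta-\zeta'),\\
M_{\zeta,\zeta'}:=\int_0^1D\ba\big(\alpha X^\zeta+(1-\alpha)X^{\zeta'}\big)
\,d\alpha.
\end{gathered}
\label{secant}
\end{equation}
By \eqref{LipX}, $M_{\zeta,\zeta'}$ is continuous in probability as a
function of $(\zeta,\zeta')$. Hence $\ba_\tau\in C^1$.
\end{proof}

The next result identifies $\tau\mapsto\ba_\tau$ with the flow \eqref{flow}.
The point $x$ is again a parameter.

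\begin{proposition}
\label{P:flow}(i) For $\sigma,\tau>0$ we have
$(\ba_\tau)_\sigma=\ba_{\tau+\sigma}$.

(ii) If $\ba\in C^2$, then for every $\zeta$
\[
\lim_{\tau\downarrow0}\frac{\ba_\tau(\zeta)-\ba(\zeta)}{\tau}
=\frac14\int_\Sp\frac{D^2\ba(\zeta)[\theta,\theta]}
{\theta\cdot D\ba(\zeta)\theta}\,d\theta.
\]

(iii) Let $\mathbf f\in C^{1,2}([0,\tau]\times\R^n;\R^n)$ solve \eqref{flow}
with $\mathbf f(0,\cdot)=\ba$, and let $D\mathbf f$ be bounded, with
uniformly positive symmetric part. Then $\ba_\tau=\mathbf f(\tau,\cdot)$.
\end{proposition}

\noindent\textit{Remark.} Let $n=1$, and let $\ba$ be smooth with bounded
derivatives. The uniformly parabolic Cauchy problem
$\partial_sv=\frac14\partial_\zeta(\partial_\zeta v/v)$,
$v(0,\cdot)=\partial_\zeta\ba$, has a global classical solution with values
in $[\delta,c_0]$ and with bounded continuous $\partial_\zeta v$,
$\partial^2_\zeta v$. This follows from \cite[Chapter V, Theorem 8.1]{LSU}
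and the parabolic maximum principle, after modifying $1/v$ outside
$[\delta,c_0]$. Part (iii) applies to
$\mathbf f(s,\cdot):=\ba+\frac14\int_0^s\partial_\zeta v/v$, and gives
$\partial_\zeta\ba_\tau=v(\tau,\cdot)$.

\begin{proof}
(i) For $s\in(0,\sigma]$ use the solution of the cell equation for the flux
$\ba_\tau$ at $\zeta$, and call its endpoint $X'$. For
$s\in(\sigma,\sigma+\tau]$ use the solution for the flux $\ba$ at the point
$X'$, driven by $\sW_{\sigma+\cdot}-\sW_\sigma$. The latter is defined first
for simple $X'$, and then by continuity using \eqref{LipX}. The final
endpoint $X$ satisfies $\E[\ba(X)\mid\mathcal G_\sigma]=\ba_\tau(X')$. So the
integrand representing $\ba(X)$ is the concatenation of the two integrands,
and the concatenated process solves \eqref{cell} on $(0,\sigma+\tau)$. Taking
expectations gives (i).

(ii) Let $A:=D\ba(\zeta)$, and let $\ba'$ be the affine tangent to $\ba$ at
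$\zeta$. Its cell solution is $\psi'=e^{-r\,\theta\cdot A\theta}$, so
$(X'-\zeta)/\sqrt\tau$ is a centered Gaussian vector with covariance
\[
\int_\Sp\frac{\theta\otimes\theta}{2\,\theta\cdot A\theta}\,d\theta.
\]
By \eqref{compare}, $\|X-X'\|=O(\tau)$. Thus $(X-\zeta)/\sqrt\tau$ converges
to this Gaussian law, together with its second moments. We conclude by
Taylor's formula and $\E X=\zeta$; the remainder is $|X-\zeta|^2$ times a
bounded function of $X$ which tends to zero as $X\to\zeta$.

(iii) Let $X_s$ solve
\[
dX_s=\langle\theta\psi_s,d\sW_s\rangle,\quad X_0=\zeta,\qquad
\psi_s:=\exp\big(-r\,\theta\cdot D\mathbf f(\tau-s,X_s)\theta\big).
\]
The coefficient is bounded and locally Lipschitz with values in
$\mathfrak h^n$. By It\^o's formula and \eqref{flow}, $\mathbf f(\tau-s,X_s)$
is a martingale with integrand $G_s=D\mathbf f(\tau-s,X_s)\theta\psi_s$. Its
final value is $\ba(X_\tau)$, and $\theta\cdot G=-\partial_r\psi$. So $\psi$
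solves \eqref{cell}, and $\E\,\ba(X_\tau)=\mathbf f(\tau,\zeta)$.
\end{proof}

\subsection{The correctors}

We now realize the solution of the cell equation by random fields on $Q$. For
this purpose we extend the Brownian motions defining $\eta_N$ to negative
times, on an enlargement of $\Omega$. States and controls are unaffected.

\begin{lemma}
\label{L:corr}Assume (N) and fix $\zeta\in\R^n$. There are random fields
$\phi_N$ and $\pi_N$ on $Q$, with values in $\R$ and $\R^n$ respectively,
such that:
\begin{enumerate}
\item[(a)] $\partial_t\phi_N=\dv\pi_N+\partial_t\eta_N$ in $\mathcal D'(Q)$,
almost surely;
\item[(b)] $\|\nabla\phi_N\|_2$ and $\|\pi_N\|_2$ are bounded;
\item[(c)] $\|\phi_N\|_2\to0$ and $\E\|\pi_N\|^2_{H^{-1}(Q)}\to0$;
\item[(d)]
$\|\ba(\cdot,\zeta+\nabla\phi_N)-\ba_\tau(\cdot,\zeta)-\pi_N\|_2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$. For large $N$ we construct fields satisfying (a) and
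(c), such that the upper limits of the norms in (b) and (d) are at most $C$
and $C\epsilon$ respectively, with $C$ independent of $\epsilon$. A diagonal
argument then proves the lemma; for the finitely many remaining $N$ one takes
$\phi_N=z_N$, $\pi_N=\nabla z_N$.

\emph{1. Approximation of the cell solution.} Let $\psi(x)$ solve
\eqref{cell}, and let $G(x)$ be the integrand in \eqref{repr} for
$F=\ba(x,X)$. Writing $g^\perp:=g-(\theta\cdot g)\theta$, we have
\begin{equation}
\ba(x,\zeta+I\psi)=\ba_\tau(x,\zeta)+\int_0^\tau\langle G,d\sW\rangle,\qquad
G=-\theta\,\partial_r\psi+G^\perp. \label{exact}
\end{equation}
By the bounds following \eqref{diss}, $\psi-e^{-r}$ belongs to
$L^2(\cO;H_0^1(0,\infty;\mathcal K))$ and $G$ to $L^2(\cO;\mathcal P^n)$.

Let $\mathcal C:=C_c^\infty(\Sp\times(0,\infty))$. For a partition
$0=s_0<\dots<s_M=\tau$, let $1_j$ be the indicator of $(s_{j-1},s_j]$, and
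put $\sW_j(h):=\langle h,\sW_{s_j}-\sW_{s_{j-1}}\rangle$. A \emph{coefficient
of level $j$} is a smooth function, bounded with all its derivatives, of $x$
and of finitely many $\sW_i(h)$ with $i<j$ and $h\in\mathcal C$. As the
partition varies, the products of such coefficients with $1_j$ span a dense
subspace of the predictable elements of
$L^2(\cO\times\Omega'\times(0,\tau))$. Also, $\mathcal C$ is dense in
$\mathfrak h$ and in $H^1_0(0,\infty;L^2(\Sp))$.

We can therefore choose one partition, finitely many coefficients $\Phi_l$ of
levels $j(l)$, and $h_l\in\mathcal C$, $g_l\in\mathcal C^n$, such that
\[
\psi^\epsilon:=e^{-r}+\sum_l\Phi_l1_{j(l)}h_l,\qquad
G^\epsilon:=-\theta\,\partial_r\psi^\epsilon+\sum_l\Phi_l1_{j(l)}g_l^\perp
\]
are within $\epsilon$ of $\psi$ and $G$ in $L^2(\cO;\mathcal P)$ and
$L^2(\cO;\mathcal P^n)$. Their integrals are
\begin{equation}
\begin{aligned}
I\psi^\epsilon&=\sum_j\sW_j(\theta e^{-r})
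+\sum_l\Phi_l\,\sW_{j(l)}(\theta h_l),\\
\int_0^\tau\langle G^\epsilon,d\sW\rangle&=\sum_j\sW_j(\theta e^{-r})
+\sum_l\Phi_l\,\sW_{j(l)}(g_l^\perp-\theta\,\partial_rh_l).
\end{aligned}
\label{elem}
\end{equation}

\emph{2. Separation of scales.} Take integers $L_N\to\infty$ with
$L_N\varepsilon_N\to0$, and put $\Lambda_N:=2^{L_N}$. The sequence
$i\mapsto\mu_N(|k|\le\Lambda_N^i)$, $i\ge0$, starts at most at
$\varepsilon_N$, has increments at most $L_N\varepsilon_N$, and tends to
$|\mu_N|$. So for large $N$ there are powers $1=R_0<R_1<\dots<R_M$ of
$\Lambda_N$ with $\mu_N(|k|\le R_j)\to s_j$. The annuli
\[
D_j:=\{\Lambda_NR_{j-1}<|k|\le R_j\}
\]
then satisfy $\mu_N(D_j)\to s_j-s_{j-1}$. Hence
$c_j:=((s_j-s_{j-1})/\mu_N(D_j))^{1/2}\to1$.

For $m\in\mathbb Z$ and $h\in\mathfrak h$ define
\[
\sS_j^m[h](t,x):=c_j\int_{-\infty}^t\int_{D_j}|k|^{m+1}\,
h\Big(\frac k{|k|},|k|^2(t-t')\Big)\,W^s_x(dt',dk),
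\]
and define $\sC_j^m[h]$ in the same way with $W^c_x$. Vector and matrix
valued $h$ are treated componentwise. The substitution $r=|k|^2(t-t')$ and
isotropy give
\[
\E\big[\sS^0_i[h](t,x)\,\sS_j^0[h'](t,x)\big]
=\delta_{ij}(s_j-s_{j-1})\langle h,h'\rangle_{\mathfrak h}.
\]
Thus, at each fixed $(t,x)$,
\begin{equation}
\big(\sS_j^0[h](t,x)\big)_{j,h}\quad\text{has the law of}\quad
\big(\sW_j(h)\big)_{j,h}. \label{law}
\end{equation}
The same computation shows that, for $p<\infty$,
\begin{equation}
\|\sS_j^m[h]\|_p+\|\sC_j^m[h]\|_p\le C_{p,h}\sup_{k\in D_j}|k|^m.
\label{size}
\end{equation}
If $h\in\mathcal C$, then $h$ vanishes near $r=0$. The fields then have mean
square derivatives of all orders in $(t,x)$, hence smooth versions, and
\begin{equation}
\begin{gathered}
\nabla\sC_j^m[h]=\sS_j^{m+1}[\theta h],\qquad
\nabla\sS_j^m[h]=-\sC_j^{m+1}[\theta h],\\
\partial_t\sS_j^m[h]=\sS_j^{m+2}[\partial_rh].
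\end{gathered}
\label{rules}
\end{equation}
Finally, the second moment of $\nabla z_N-\sum_j\sS^0_j[\theta e^{-r}]$ at
$(t,x)$ is at most
\[
\frac12\int\Big(1-\sum_jc_j1_{D_j}\Big)^2d\mu_N
+\frac\tau2\,e^{-2\Lambda_N^2t}.
\]
The two terms come from positive and from negative times. Consequently
\begin{equation}
\Big\|\nabla z_N-\sum_j\sS^0_j[\theta e^{-r}]\Big\|_2\to0. \label{zapprox}
\end{equation}

\emph{3. The fields.} Let $\hat\Phi_l(t,x)$ be obtained from $\Phi_l$ by
replacing each $\sW_i(h)$ with $\sS_i^0[h](t,x)$. With $j=j(l)$, introduce a
vector field and an antisymmetric matrix field,
\[
v_l:=-\sS_j^{-2}[\theta h_l],\qquad
\Sigma_l:=\sC_j^{-1}[g_l\otimes\theta-\theta\otimes g_l].
\]
Taking the divergence of a matrix row by row, we find from \eqref{rules}
\[
\nabla\dv v_l=\sS_j^0[\theta h_l],\qquad
\partial_tv_l=\sS^0_j[-\theta\,\partial_rh_l],\qquad
\dv\Sigma_l=\sS_j^0[g_l^\perp].
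\]
We set
\begin{align*}
\phi_N&:=z_N+\sum_l\dv(\hat\Phi_lv_l),\\
\pi_N&:=\nabla z_N
+\sum_l\big[\partial_t(\hat\Phi_lv_l)+\dv(\hat\Phi_l\Sigma_l)\big].
\end{align*}
Then (a) holds, because $\dv\dv(\hat\Phi_l\Sigma_l)=0$ by antisymmetry.

The field $\hat\Phi_l$ is bounded and involves only the annuli $D_i$ with
$i<j$. By the chain rule, \eqref{size} and \eqref{rules}, with constants
depending on $\epsilon$ but not on $N$,
\begin{align*}
\|\nabla\hat\Phi_l\|_4&\le CR_{j-1},&
\|\nabla^2\hat\Phi_l\|_4+\|\partial_t\hat\Phi_l\|_4&\le CR_{j-1}^2,\\
\|\nabla v_l\|_4+\|\Sigma_l\|_4&\le C(\Lambda_NR_{j-1})^{-1},&
\|v_l\|_4&\le C(\Lambda_NR_{j-1})^{-2}.
\end{align*}
So $\hat\Phi_lv_l$, $\dv(\hat\Phi_lv_l)$ and $\hat\Phi_l\Sigma_l$ tend to
zero in $L^2(\Omega\times Q)$, as does $z_N$. This proves (c).

Moreover, when $\nabla\phi_N$ and $\pi_N$ are expanded by Leibniz's rule,
each term in which a derivative falls on $\hat\Phi_l$ is $O(\Lambda_N^{-1})$
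in $L^2(\Omega\times Q)$. Together with \eqref{zapprox}, this gives in that
space
\begin{align*}
\nabla\phi_N&=\sum_j\sS^0_j[\theta e^{-r}]
+\sum_l\hat\Phi_l\,\sS^0_{j(l)}[\theta h_l]+o(1),\\
\pi_N&=\sum_j\sS^0_j[\theta e^{-r}]
+\sum_l\hat\Phi_l\,\sS^0_{j(l)}[g_l^\perp-\theta\,\partial_rh_l]+o(1).
\end{align*}
By \eqref{law}, at each $(t,x)$ the two principal parts have the joint law of
the pair \eqref{elem}. This gives the required bound in (b). By \eqref{exact}
and the choice of $\psi^\epsilon$ and $G^\epsilon$, the upper limit of the
norm in (d) is at most $\sqrt T(c_0+1)\epsilon$.
\end{proof}

\subsection{Convergence of the control problems}

\begin{theorem}
\label{Th:main}Assume (A), (B), (C), (L) and (N). Then
\begin{gather*}
\sup_{t\le T}\E\big\|\bY^u[\ba,\mu_N](t)-\bY^u[\ba_\tau,0](t)\big\|_H^2\to0,\\
J[\ba,\mu_N](u)\to J[\ba_\tau,0](u),
\end{gather*}
uniformly for $u$ in bounded subsets of $\cU$. In particular, if $U$ is
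bounded, the optimal costs converge to the optimal cost for the flux
$\ba_\tau$.
\end{theorem}

\noindent\textit{Remark.} The controls may depend on $\eta_N$, so observing
the small scales does not prevent the renormalization. For bounded $U$, a
control $u^*$ satisfies $J[\ba,\mu_N](u^*)-\inf J[\ba,\mu_N]\to0$ if and only
if it is optimal for $\ba_\tau$. By Proposition \ref{P:cell}, the hypotheses
of \cite{BZ} pass from $\ba$ to $\ba_\tau$. Under those hypotheses, their
maximum principle for optimal controls \cite[Theorem 3.3]{BZ} therefore
applies to $u^*$, with $\ba_\tau$ in the state equation and $D_\zeta\ba_\tau$
in the adjoint equation.

\begin{proof}
Let $(u_N)$ be bounded in $\cU$, and put
\[
\bY_N:=\bY^{u_N}[\ba,\mu_N],\qquad\bY_N':=\bY^{u_N}[\ba_\tau,0],\qquad
\bD_N:=\bY_N-\bY_N'.
\]
By (L) and \eqref{energy}, it is enough to prove that
$\sup_t\E\|\bD_N(t)\|_H^2\to0$. We may pass to subsequences in doing so.

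\emph{1. Reduction to a pathwise statement.} Enumerate $\mathbb Q^n$ as
$(\zeta_i)$, and let $\phi_N^i$, $\pi_N^i$ be the correctors for $\zeta_i$.
Along a subsequence, the convergences (c) and (d) of Lemma \ref{L:corr} hold
almost surely for all $i$, in the corresponding norms over $Q$. By
\eqref{vanish} we may also assume that $\bZ_N\to0$ in $L^2(0,T;H)$ almost
surely. Choose weights $\alpha_i>0$ so small that
\begin{align*}
K_N:={}&\int_0^T\big(\|\bY_N\|_V^2+\|\bY_N'\|_V^2+\|\bZ_N\|_V^2
+\|u_N\|^2_{L^2(\Gamma)}\big)\,dt\\
&+\sum_i\alpha_i\int_Q\big(|\nabla\phi_N^i|^2+|\pi^i_N|^2\big)
\end{align*}
has bounded expectation. Put $d_N:=\|\bD_N\|_{L^2(0,T;H)}$. We claim that,
almost surely,
\begin{equation}
d_N1_{\{K_N\le K\}}\to0\qquad\text{for every }K<\infty. \label{claim}
\end{equation}
Fix $\omega$ outside the exceptional null sets, and a subsequence on which
$K_N(\omega)$ is bounded. We must find a further subsequence on which
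$d_N(\omega)\to0$. These subsequences may depend on $\omega$, since they
serve only to prove \eqref{claim} at that $\omega$.

The functions $\bY_N-\bZ_N-\bZ$ and $\bY_N'-\bZ$ solve equations without
noise, and are bounded in $L^2(0,T;V)\cap H^1(0,T;V^*)$. By the Aubin--Lions
lemma we may assume that $\bY_N\to\by$ and $\bY'_N\to\by'$, strongly in
$L^2(0,T;H)$ and weakly in $L^2(0,T;V)$. We may also assume the following
weak convergences in $L^2$:
\begin{gather*}
q_N:=\ba(\cdot,\nabla Y_N)\rightharpoonup q,\qquad
\ba_\tau(\cdot,\nabla Y'_N)\rightharpoonup q',\\
f_N:=\gamma(\cdot,\bar Y_N,u_N)-\gamma(\cdot,\bar Y'_N,u_N)\rightharpoonup f.
\end{gather*}

\emph{2. Identification of the fluxes.} Fix $i$, and set
$v_N:=Y_N-\phi_N^i-Z$ and $p_N:=q_N-\pi_N^i-\nabla Z$. By Lemma
\ref{L:corr}(a) the noises cancel, so $\partial_tv_N=\dv p_N$ in $Q$. Hence,
for $0\le\chi\in C_c^\infty(Q)$,
\[
\int_Q\chi\,p_N\cdot\nabla v_N
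=\frac12\int_Qv_N^2\,\partial_t\chi-\int_Qv_N\,p_N\cdot\nabla\chi.
\]
In $L^2(Q)$ we have $v_N\to v:=y-Z$ strongly, while
$\nabla v_N\rightharpoonup\nabla v$ and $p_N\rightharpoonup p:=q-\nabla Z$.
The pair $(v,p)$ satisfies the same equation and the same identity, so
\[
\int_Q\chi\,p_N\cdot\nabla v_N\to\int_Q\chi\,p\cdot\nabla v.
\]
This convergence persists when fixed elements of $L^2(Q;\R^n)$ are added to
the two factors. We add $\nabla Z-\ba_\tau(\cdot,\zeta_i)$ to the first and
$\nabla Z-\zeta_i$ to the second. Lemma \ref{L:corr}(d) and monotonicity then
give
\begin{multline*}
\int_Q\chi\,\big(q-\ba_\tau(x,\zeta_i)\big)\cdot(\nabla y-\zeta_i)\\
=\lim_N\int_Q\chi\,\big(\ba(x,\nabla Y_N)-\ba(x,\zeta_i+\nabla\phi^i_N)\big)
\cdot\big(\nabla Y_N-\zeta_i-\nabla\phi_N^i\big)\ge0.
\end{multline*}
Thus, almost everywhere in $Q$,
$(q-\ba_\tau(x,\zeta))\cdot(\nabla y-\zeta)\ge0$ for all rational $\zeta$,
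and by continuity for all $\zeta$. Letting $\zeta$ tend to $\nabla y$ from
every direction, we obtain $q=\ba_\tau(\cdot,\nabla y)$. The same argument
for $\bY'_N$, with the flux $\ba_\tau$ and zero correctors, gives
$q'=\ba_\tau(\cdot,\nabla y')$.

We now pass to the limit in the equation for $\bD_N-\bZ_N$, using that
$\bZ_N\rightharpoonup0$ in $L^2(0,T;V)$. The limit $\by-\by'$ belongs to
$L^2(0,T;V)\cap H^1(0,T;V^*)$ and vanishes at time zero. Testing its equation
with itself, we get
\[
\tfrac12\|(\by-\by')(t)\|_H^2+\int_0^t\!\!\int_\cO(q-q')\cdot\nabla(y-y')
+\int_0^t\!\!\int_\Gamma f\,(\bar y-\bar y')=0.
\]
The second term is nonnegative because $\ba_\tau$ is monotone. The third is
the limit of $\int_0^t\int_\Gamma f_N(\bar Y_N-\bar Y_N')\ge0$. So
$\by=\by'$, and \eqref{claim} is proved.

\emph{3. Convergence in mean square.} By \eqref{claim} and Markov's
inequality for $K_N$, we have $d_N\to0$ in probability. Testing the equation
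for $\bD_N-\bZ_N$ with itself and using \eqref{close}, we find
\[
\frac12\frac d{dt}\|\bD_N-\bZ_N\|_H^2+\delta\|\bD_N\|_V^2
\le C(1+\|\bZ_N\|_V)(\|\bD_N\|_V+\|\bZ_N\|_V).
\]
Hence $d_N\le C(1+\|\bZ_N\|_{L^2(0,T;V)})$. The $\bZ_N$ are Gaussian with
bounded second moments in $L^2(0,T;V)$, so their fourth moments are bounded
too. Therefore $\E d_N^2\to0$.

Finally, let $\beta_N(t):=\E\|\bD_N(t)\|_H^2$. We have $\beta_N(0)=0$, and
\eqref{stab} and \eqref{close} give
$\beta_N(t_2)\le\beta_N(t_1)+C(t_2-t_1)$ for $t_1\le t_2$. Averaging in
$t_1$, we get $\sup_t\beta_N(t)\le Ch+h^{-1}\E d_N^2$ for every $h>0$. This
completes the proof.
\end{proof}

\noindent\textbf{Example.} A noise which vanishes in every $S_p$, $p>2$, can
change the optimal control. Take the data \eqref{model}, with $\by_0=0$,
$B=0$ and the cost $\E\int_0^T\|\bY\|_H^2dt$. When $\eta=0$, the control
$u=0$ has zero cost. On the other hand $X^0\not\equiv0$ by \eqref{diss}, so
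for every $\tau>0$
\[
\ba_\tau(0)=\kappa\,\E\big(\sqrt{1+|X^0|^2}-1\big)\,e\ne0.
\]
By Proposition \ref{P:flow}, $\ba_\tau(0)=\frac14\kappa\tau e+o(\tau)$ as
$\tau\to0$. Let $U$ be a compact interval containing $\pm|\ba_\tau(0)|$. For
the flux $\ba_\tau$, the only control that keeps the state at zero is
$u^*:=-\ba_\tau(0)\cdot\nu$. Under (N) we conclude that
\[
J[\ba,\mu_N](u^*)\to0,\qquad\lim_NJ[\ba,\mu_N](0)>0.
\]

\section{Noise of infinite trace}

Let now $\mu$ be an isotropic measure which is finite on bounded sets and has
infinite mass. Let $\mu^R$ be its restriction to $\{|k|\le R\}$, and put
$m(R):=|\mu^R|$. When $m$ grows slowly, as it does for
$\mu=(1+|k|)^{-n}dk$, the blow-up in Theorem \ref{Th:lower} has an exact
constant.

\begin{theorem}
\label{Th:rate}Take the data \eqref{model}, the cost \eqref{quad} and a
bounded $U$. Suppose that $m(2R)/m(R)\to1$ as $R\to\infty$. Let
$\ba^\infty(\zeta):=\zeta+\kappa|\zeta|e$, and let $\by$ solve \eqref{state}
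with the renormalized flux $(\ba^\infty)_1$, with $\gamma=\bar y$, zero
initial value and no noise. Then
\[
\lim_{N\to\infty}\frac1{m(N)}\inf_{u\in\cU}J[\ba,\mu^N](u)
=\int_0^T\|\by(t)\|_H^2\,dt>0.
\]
\end{theorem}

\begin{proof}
Write $m=m(N)$. Given $\epsilon>0$, we have $m(2R)-m(R)\le\epsilon\,m(R)$ for
all large $R$. Since $m\to\infty$, the measures $\mu^N/m$ satisfy (N) with
$\tau=1$.

The process $m^{-1/2}\bY^u[\ba,\mu^N]$ solves \eqref{state} with the spectral
measure $\mu^N/m$, with $\by_0$, $B$, $u$ divided by $\sqrt m$, and with the
flux $m^{-1/2}\ba(\sqrt m\,\cdot)$. This flux differs from $\ba^\infty$ by at
most $m^{-1/2}$. Replace it by $\ba^\infty$, and replace $\by_0$, $B$, $u$ by
zero. By \eqref{stab}, the mean square error is $O(1/m)$, uniformly in $t$
and $u$. By Theorem \ref{Th:main}, the resulting solution converges to $\by$.
This gives the limit, which is positive by Theorem \ref{Th:lower}.
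\end{proof}

The blow-up is driven by the nonzero flux $(\ba^\infty)_1(0)$. A constant
flux has no divergence, but it does enter the boundary equation in
\eqref{state0}. One might therefore hope that odd fluxes behave well beyond
the Hilbert--Schmidt class. We show that they need not. Let
\begin{equation}
\ba(\zeta):=\sigma(|\zeta|)\zeta,\qquad
\sigma(R):=2+\sin\log\log(\exp(4)+R^2). \label{oddflux}
\end{equation}
Then $|R\sigma'(R)|\le1/2$, and $R\sigma'(R)\to0$ as $R\to\infty$. So $\ba$
is the gradient of a smooth radial function, and (A) holds with $\delta=1/2$,
$c_0=7/2$.

Take $\gamma=\bar y+u$, $u=0$, $B=0$ and $\by_0\ne0$. We omit $u$ from the
notation and put $\|\bY\|_*^2:=\sup_{t\le T}\E\|\bY(t)\|_H^2$. Let
$\by^\lambda:=\bY[\lambda\,\mathrm{Id},0]$ be the deterministic solution with
the linear flux $\lambda\zeta$.

\begin{theorem}
\label{Th:osc}Let $\ba$ be given by \eqref{oddflux}, and let $\epsilon>0$.
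There are an isotropic measure $\mu$, with $b_\mu\in S_p$ for all $p>2$, and
radii $R_i\uparrow\infty$, such that
\[
\big\|\bY[\ba,\mu^{R_i}]-\by^1\big\|_*<\epsilon\quad(i\text{ odd}),\qquad
\big\|\bY[\ba,\mu^{R_i}]-\by^3\big\|_*<\epsilon\quad(i\text{ even}).
\]
\end{theorem}

\noindent\textit{Remark.} We have $\by^1\ne\by^3$. Otherwise, subtracting the
two equations would make the solution constant in space, the interior
equation would make it constant in time, and the boundary equation would make
it zero. So, for small $\epsilon$, there is a time at which the truncated
solutions do not converge even in law.

\begin{proof}
Fix $\lambda\in\{1,3\}$. We first show that
\begin{equation}
\ba_\tau(\zeta)\to\lambda\zeta\quad\text{for every }\zeta,\qquad
\text{as }\tau\to\infty\text{ with }\sigma(\sqrt\tau)=\lambda. \label{long}
\end{equation}
Since $\ba$ is odd, the substitution $\sW\to-\sW$ maps a solution of
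\eqref{cell} at $\zeta=0$ to a solution, and changes the sign of $\E F$. By
uniqueness, $\ba_\tau(0)=0$.

Along the chosen values of $\tau$, we have
$\sigma(\sqrt\tau\,|\cdot|)\to\lambda$ and
$D\ba(\sqrt\tau\,\cdot)\to\lambda\,\mathrm{Id}$, locally uniformly on
$\R^n\setminus\{0\}$. Let $X':=I(e^{-\lambda r})$ be the cell solution at
$\zeta=0$ for the flux $\lambda\,\mathrm{Id}$. The law of $X'/\sqrt\tau$ is a
nondegenerate Gaussian which does not depend on $\tau$. By \eqref{compare},
dominated convergence and \eqref{LipX}, both $\|X^0-X'\|$ and
$\|X^\zeta-X'\|$ are $o(\sqrt\tau)$. Hence the bounded matrices $M_{\zeta,0}$
of \eqref{secant} tend to $\lambda\,\mathrm{Id}$ in probability. Apply
\eqref{Tcont} with $M'=M_{\zeta,0}$ and $M=\lambda\,\mathrm{Id}$, for which
$\varphi=0$. This proves \eqref{long}.

Next we construct finite isotropic measures $\nu_i$, supported in
$\{|k|\le R_i\}$, starting from $\nu_0=0$ and $R_0=1$, such that
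\begin{equation}
\big\|\bY[\lambda\,\mathrm{Id},\nu_i]-\by^\lambda\big\|_*<\epsilon
\qquad\text{for }\lambda=1\text{ and }\lambda=3. \label{induct}
\end{equation}
Suppose that $\nu_{i-1}$ is given, and let $\lambda:=2+(-1)^i$. We have
$|\ba_\tau(\zeta)|\le(c_0^2/\delta)|\zeta|$. So \eqref{long}, \eqref{stab}
and dominated convergence provide $\tau\ge1$ with
\[
\big\|\bY[\ba_\tau,\nu_{i-1}]-\by^\lambda\big\|_*<\epsilon.
\]
Let $\mu_N$ have mass $\tau$ and density proportional to $|k|^{-n}$ on
$\{N<|k|\le N^2\}$. The noise with spectral measure $\nu_{i-1}+\mu_N$ is, in
law, the sum of two independent noises, and the first can play the role of
$bw$ in (B). We apply Theorem \ref{Th:main} to the three fluxes $\ba$,
$\mathrm{Id}$ and $3\,\mathrm{Id}$; the last two are unchanged by
renormalization. For $N>R_{i-1}$ large enough, the measure
$\nu_i:=\nu_{i-1}+\mu_N$ therefore satisfies \eqref{induct} and
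\[
\big\|\bY[\ba,\nu_i]-\by^\lambda\big\|_*<\epsilon.
\]
By \eqref{vanish} we can also require that
$\|b_{\mu_N}\|_{S_{2+1/i}}\le2^{-i}$. We put $R_i:=N^2$.

The increasing limit $\mu$ of the $\nu_i$ has infinite mass, and
$\mu^{R_i}=\nu_i$. The operator $b_\mu$ is the sum of the operators attached
to the successive annuli, and this series converges in $S_p$ for every $p>2$.
\end{proof}

\end{document}
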